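# A Converse to Double Robustness for the Fusion of Many Treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibration-weighted treatment fusion reweights every treatment arm to the overall covariate mean and merges arms whose weighted linear fits agree. The weights minimize a discrepancy chosen by the analyst. We ask which choices protect the fusion when outcomes are nonlinear, and answer by proving a converse to double robustness. For every Cressie–Read discrepancy, we determine all continuous propensity scores and outcome functions for which the calibrated treatment contrast is consistent whatever the covariate distribution. We then show that no other analytic discrepancy protects a confounded pair of equivalent nonlinear treatments. When every treatment group is nonlinear and confounded, exactly two possibilities remain: empirical likelihood with linear propensities, and entropy balancing with logistic propensities within groups. Only the first survives recalibration of merged arms. Only the second allows the calibration target to move. Using this freedom, we show that one weighted mean per arm, taken at a random target, recovers the groups under either working model, without a completeness assumption.

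## 1. Introduction

When a study has many treatments, pooling those with the same outcome function makes individualized treatment rules easier to learn. Zhu et al. (2025) find such groups by calibrating each arm to the overall covariate mean and fusing the weighted least squares coefficients. They allow any discrepancy of Cressie and Read (1984). Their guarantees hold if the outcomes are linear or the weights converge to the inverse propensity scores.

However, the second condition is imposed on all arms at once, and the propensities must sum to one. With continuous covariates, this forces randomized assignment for every member of the family except empirical likelihood (Remark 3.7). The condition is also unnecessary, since two equivalent arms are fused correctly whenever their biases agree. It is therefore unclear when calibration works, or whether a better discrepancy exists.

We settle this by classifying the ways in which the biases can agree. The key observation is that on $p+2$ covariate values in $\mathbb R^p$, calibration can move a distribution in only one direction. Equality of two biases then becomes a functional equation that can be solved completely. The classification holds for each fixed collection of outcome functions, so it does not depend on choosing a least favorable outcome.

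The answer also suggests a better procedure. Under entropy balancing, arms with logistic propensities are mapped to a common distribution for every calibration target. A random target then separates any two distinct outcome functions, including those with the same linear projection.

### 1.1. Related work

**Sufficient conditions for calibration.** Calibration originates in survey sampling (Deville and Särndal, 1992). Zhao and Percival (2017) proved that entropy balancing (Hainmueller, 2012) is doubly robust for the effect on the treated. Källberg and Waernbaum (2023) studied the models implicit in balancing both arms.

Two papers are closest to ours. Chen et al. (2023) showed that under a logistic propensity score, entropy balancing maps both arms to a common hypothetical population, which suffices for a linear treatment effect. Chattopadhyay and Zubizarreta (2023) gave five sufficient conditions for the weights implied by linear regression. The sufficiency half of Theorem 3.1 follows these arguments. To our knowledge, the necessity results are new.

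**Other links.** Graham et al. (2012), Chan et al. (2016) and Tan (2020) calibrate on the inverse propensity scale, which accommodates a logistic link. Xu and Tan (2022) treat multi-valued treatments with a larger system of equations. Proposition 3.8 covers arm-by-arm calibration with a link.

**Characterizations and random features.** Csiszár (1991) characterized discrepancies through axioms for inverse problems. Our criterion is statistical consistency, and our proofs use the classical method for Pexider equations (Aczél, 1966). Evaluating an analytic transform at a random point is an idea of Bierens (1990); see also Chwialkowski et al. (2015).

## 2. Preliminaries

Let $A\in\{1,\dots,K\}$ be the treatment. The covariates $X$ lie in a compact convex set $\mathcal X\subset\mathbb R^p$ with nonempty interior. We assume consistency and unconfoundedness, and write
$$\pi_a(x)=\mathbb P(A=a\mid X=x),\qquad \mu_a(x)=\mathbb E\{Y(a)\mid X=x\},\qquad z=(1,x^\top)^\top .$$
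These functions are continuous, and $\pi_a>0$. A fixed main effect may have been subtracted from all $\mu_a$. The *oracle groups* are the classes of arms with equal $\mu_a$.

A *covariate law* $P$ is a distribution on $\mathcal X$ that is not supported by a hyperplane. Arm $a$ has share $q_a=\int\pi_a\,dP$ and covariate distribution $dP_a=\pi_a\,dP/q_a$.

**Definition 2.1 (Discrepancy).** A discrepancy is a real-analytic function $h$ on $(0,\infty)$ with $h''>0$. Its calibration problem for arm $a$ is
$$\min_w\int h(w)\,dP_a\quad\text{subject to}\quad\int wz\,dP_a=\int z\,dP. \tag{1}$$

Rescaling $h$ or adding an affine function does not change (1), so we normalize $H=h'$ by $H(1)=0$ and $H'(1)=1$. Let $\rho=H^{-1}$, defined on $I=H((0,\infty))$. The Cressie–Read discrepancy $h_\gamma$ has $H(w)=(w^\gamma-1)/\gamma$. Empirical likelihood is $\gamma=-1$. Entropy is $\gamma=0$, where $H=\log$.

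**Definition 2.2 (Regular law).** A law $P$ is regular if, for each $a$, some affine function $\ell_a$ maps the support of $P$ into $I$ and $w_a=\rho(\ell_a)$ satisfies the constraint in (1).

This says that (1) has an interior solution, which is unique by strict convexity. Define the calibrated law $dQ_a=w_a\,dP_a$, its density $s_a=dQ_a/dP$, and
$$\zeta_a=\arg\min_\zeta\int(\mu_a-z^\top\zeta)^2dQ_a,\qquad \theta_a=\int\mu_a\,dQ_a,\qquad B_a=\theta_a-\int\mu_a\,dP.$$
The $\zeta_a$ are the population coefficients that treatment fusion compares. The difference $B_1-B_2$ is the population bias of the calibrated average treatment effect. Since $\theta_a=\zeta_a^\top\int z\,dP$, equal coefficients imply equal calibrated means.

**Definition 2.3 (Group preservation).** Given $(\pi_a,\mu_a)_{a\le K}$, a discrepancy *preserves the groups* if $\zeta_a=\zeta_{a'}$ for all arms $a,a'$ in the same oracle group and every regular $P$.

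As in the usual statements of double robustness, the covariate law is left unmodeled.

## 3. Methodology

### 3.1. Converse to Double Robustness

**Theory roadmap.** Section 3.1.1 treats two arms and the Cressie–Read family. Section 3.1.2 excludes all other discrepancies. Section 3.1.3 combines these results with the constraint $\sum_a\pi_a=1$. All proofs are in Appendix A. We write
$$F_a=H(1/\pi_a),\qquad R=\log(\pi_1/\pi_2).$$
For $h_\gamma$, the weight model of arm $a$ is correct exactly when $F_a$ is affine.

#### 3.1.1. The Cressie–Read Family

**Theorem 3.1 (Consistent contrasts).** *Let $h=h_\gamma$ with $\gamma\in\mathbb R$. Then $B_1=B_2$ for every regular $P$ if and only if one of the following holds:*

*(I) For each $a\in\{1,2\}$, at least one of $\mu_a$ and $F_a$ is affine.*

*(II) The difference $\mu_1-\mu_2$ is affine, and $R$ is constant if $\gamma\ne0$, or affine if $\gamma=0$.*

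For the members of the family whose weights are automatically positive, inconsistency occurs arbitrarily close to any regular law with full support.

**Proposition 3.2 (Generic failure).** *Let $\gamma\le0$, and suppose (I) and (II) both fail. For every regular $P_0$ with support $\mathcal X$, there is a law $P'$ with a positive continuous density such that $(1-\epsilon)P_0+\epsilon P'$ is regular for all $\epsilon\in[0,1]$ and has $B_1\ne B_2$ for all but finitely many $\epsilon$.*

*Remark 3.3.* For $\gamma=1$ and $K=2$, Theorem 3.1 shows that the first four conditions in Theorem 2 of Chattopadhyay and Zubizarreta (2023) are the only ones that leave the covariate law unrestricted. Their fifth condition restricts its second moments.

#### 3.1.2. General Discrepancies

**Theorem 3.4 (No protection outside the family).** *Suppose $h$ is not a Cressie–Read discrepancy and $\mu_1=\mu_2=\mu$. Then $\theta_1=\theta_2$ for every regular $P$ if and only if $\mu$ is affine or $R$ is constant.*

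In both of these cases, unweighted least squares already gives the two arms equal coefficients.

#### 3.1.3. Many Treatments

**Assumption 3.5 (Nonlinear and confounded groups).** Every oracle group has a non-affine outcome function and contains two arms whose propensities are not proportional.

**Theorem 3.6 (Dichotomy).** *Under Assumption 3.5, a discrepancy preserves the groups if and only if one of the following holds:*

*(i) It is empirical likelihood, and every $\pi_a$ is affine.*

*(ii) It is entropy, and $\log(\pi_a/\pi_{a'})$ is affine whenever $a$ and $a'$ share a group.*

Without Assumption 3.5, for example when some group is a singleton, Theorems 3.1 and 3.4 still decide the question pair by pair.

*Remark 3.7.* If $\gamma\ne-1$ and every $F_a$ is affine, then every $\pi_a$ is constant (Section A.5). Chattopadhyay and Zubizarreta (2023) noted this for $\gamma=1$ and $K=2$. Thus, in our setting, the correct-weighting condition of Zhu et al. (2025) permits confounding only for empirical likelihood. Entropy succeeds because equivalent arms share a calibrated law, which generally differs from $P$.

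One might try to escape the dichotomy with a logit or probit link. Let $g:\mathbb R\to(0,1)$ be an analytic bijection with $g'\ne0$. *Link calibration* sets $dQ_a=\{\pi_a/g(\ell_a)\}\,dP$, with $\ell_a$ affine and chosen so that $\int z\,dQ_a=\int z\,dP$. Here $P$ is regular if these $\ell_a$ exist.

**Proposition 3.8 (Binary links).** *Suppose $\mu_1=\mu_2$ is not affine and $R$ is not constant. Link calibration gives $\theta_1=\theta_2$ for every regular $P$ if and only if $g^{-1}(\pi_1)$ and $g^{-1}(\pi_2)$ are affine. Moreover, if $g^{-1}(\pi_a)$ is affine for all $K$ arms, every nonzero slope is parallel to the nonzero slope of another arm.*

With three arms, for instance, assignment must then depend on a single linear index.

*Remark 3.9.* Bias cancellation beyond Theorem 3.1 can occur with a link. On $[-2,-1]$, take $g(t)=1/(1+e^t)$ and
$$\pi_1=1/(2-e^x),\qquad \pi_2=e^x\pi_1,\qquad \pi_3=1-\pi_1-\pi_2.$$
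Since $1-\pi_2=2(1-\pi_1)$, the choice $\ell_2=\ell_1-x+\log2$ gives $s_2-1=2(s_1-1)$. Hence $B_1=B_2$ whenever $\mu_1=2\mu_2$, even if the treatment effect is nonlinear and all four working models are wrong.

### 3.2. Treatment Fusion at a Random Target

Replace the right side of the constraint in (1) by $(1,\xi^\top)^\top$, and let $\theta_a(\xi)$ be the resulting calibrated mean. Regularity of $(P,\xi)$ is defined as before. Each of the two surviving discrepancies has a property that the other lacks.

**Proposition 3.10 (Recalibration and moving targets).**

*(a) In case (i) of Theorem 3.6, the groups remain preserved when arms within a group are pooled and recalibrated. In case (ii), pooling two arms with non-proportional propensities destroys preservation if their group contains a third arm.*

*(b) Suppose $\mu_1=\mu_2$ is not affine and $R$ is not constant. Then $\theta_1(\xi)=\theta_2(\xi)$ for all regular $(P,\xi)$ if and only if $h$ is entropy and $R$ is affine.*

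Part (a) bears on the suggestion of Zhu et al. (2025) to alternate fusion with weight estimation.

Part (b) lets us keep different groups apart. For that purpose, Zhu et al. assume that every function orthogonal to $z$ vanishes. Applied to the residual of $\mu_a$ from its linear projection, this completeness assumption makes $\mu_a$ affine. The following procedure does not need it.

> **Algorithm 1: Random-Target Treatment Fusion**
>
> **Input:** data and a tolerance $\delta$.
>
> 1. Independently of the data, draw $\xi$ from a density on the interior of the convex hull of the covariate support.
> 2. In each arm, compute entropy weights with $\sum_iw_i=1$ and $\sum_iw_iX_i=\xi$. Set $\hat\theta_a=\sum_iw_iY_i$.
> 3. Sort the $\hat\theta_a$ and cut at every gap larger than $\delta$.
>
> **Output:** the resulting groups.

The next result allows discontinuous outcome functions and discrete covariates.

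**Assumption 3.11 (Union model).** Each arm supplies at least $m$ independent observations with $|Y|\le1$, covariate distribution $P_a$ and outcome function $\mu_a$. For some covariate law $\nu$ and some $\kappa>0$, we have $\kappa\nu\le P_a\ll\nu$ for all $a$. Either (i) every $\mu_a$ is affine, or (ii) $dP_a/d\nu\propto\exp(\eta_a^\top x)$ for every $a$.

Condition (ii) is the multinomial logistic model. Groups are now defined by equality $\nu$-almost everywhere.

**Theorem 3.12 (Recovery without completeness).** *Under Assumption 3.11, for almost every $\xi$, we have $\theta_a(\xi)=\theta_{a'}(\xi)$ if and only if $a$ and $a'$ share a group. The smallest gap $\Delta>0$ between groups depends only on $\xi$, $\nu$ and the group outcome functions. If $\delta\le\min(1,\Delta/3)$, then, given $\xi$, Algorithm 1 is feasible and returns the oracle groups with probability at least*
$$1-CK\exp(-cm\delta^2),$$
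*where $C,c>0$ depend only on $\xi,\nu,\kappa$ and $\mathcal X$.*

Fix $\nu$, $\kappa$ and the group outcome functions, and let $K\ge2$ vary. The choice $\delta=(\log K/m)^{1/4}$ then gives consistent recovery whenever $m/\log K\to\infty$.

### 3.3. Multi-armed Policy Learning

On the recovery event, a policy learner returns the same rule from the estimated groups as from the oracle groups. Its oracle regret bound, such as that of Zhou et al. (2023), therefore carries over with the added failure probability in Theorem 3.12.

A fixed target does not have this guarantee even in a randomized trial. Take $X$ uniform on $[-1,1]$ and $\mu_1=-\mu_2=x^2-1/3$. Every discrepancy gives $\zeta_1=\zeta_2=0$. Fusing the arms and choosing between them at random loses $\mathbb E|X^2-1/3|=4/(9\sqrt3)$ relative to the best rule. Algorithm 1 separates them with probability tending to one.

## 4. Numerical Illustration

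Let $P$ put masses $(1/4,1/2,1/4)$ on $(-1,0,1)$. Take two arms with $\mu_1=\mu_2=x^2$, so both population means equal $1/2$. Solving (1) gives
$$\frac{\theta_a}{1-\theta_a}=\frac{M_{-\gamma}\{\pi_a(-1),\pi_a(1)\}}{\pi_a(0)},$$
where $M_r$ is the power mean of order $r$. Table 1 evaluates this formula.

**Table 1.** Calibrated means $(\theta_1,\theta_2)$ of two equivalent treatments. Equal pairs are in bold.

| Discrepancy | Linear: $\pi_1=(0.5,0.7,0.9)$ | Logistic: $\pi_1=(0.5,0.75,0.9)$ |
|---|---|---|
| Empirical likelihood | **(0.500, 0.500)** | (0.483, 0.545) |
| Entropy | (0.489, 0.427) | **(0.472, 0.472)** |
| Quadratic ($\gamma=1$) | (0.479, 0.357) | (0.462, 0.400) |

The main simulation of Zhu et al. (2025) cannot reveal these differences. Assignment there depends on a single binary covariate, so every discrepancy has a correct weight model.

## 5. Conclusion

The discrepancy determines whether treatment fusion is doubly robust. Empirical likelihood suits linear assignment probabilities and repeated merging. Entropy suits logistic assignment, and with a random target it recovers arbitrary bounded outcome groups.

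The converse results concern population coefficients on a convex covariate space. They do not rule out a biased procedure succeeding when its bias is smaller than its fusion tolerance. We have not classified contrasts between different outcome functions outside the Cressie–Read family. Theorem 3.12 holds for fixed outcome functions and makes no minimax claim.

## References

Aczél, J. (1966). *Lectures on Functional Equations and Their Applications.* Academic Press.

Bierens, H. J. (1990). A consistent conditional moment test of functional form. *Econometrica.*

Brown, L. D. (1986). *Fundamentals of Statistical Exponential Families.* IMS.

Chan, K. C. G., Yam, S. C. P., and Zhang, Z. (2016). Globally efficient non-parametric inference of average treatment effects by empirical balancing calibration weighting. *JRSS B.*

Chattopadhyay, A. and Zubizarreta, J. R. (2023). On the implied weights of linear regression for causal inference. *Biometrika.* Theorem numbering follows arXiv:2104.06581.

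Chen, R., Chen, G., and Yu, M. (2023). Entropy balancing for causal generalization with target sample summary information. *Biometrics.* arXiv:2201.08012.

Chwialkowski, K., Ramdas, A., Sejdinovic, D., and Gretton, A. (2015). Fast two-sample testing with analytic representations of probability measures. *NeurIPS.*

Cressie, N. and Read, T. R. C. (1984). Multinomial goodness-of-fit tests. *JRSS B.*

Csiszár, I. (1991). Why least squares and maximum entropy? *Annals of Statistics.*

Deville, J.-C. and Särndal, C.-E. (1992). Calibration estimators in survey sampling. *JASA.*

Graham, B. S., Pinto, C., and Egel, D. (2012). Inverse probability tilting for moment condition models with missing data. *Review of Economic Studies.*

Hainmueller, J. (2012). Entropy balancing for causal effects. *Political Analysis.*

Källberg, D. and Waernbaum, I. (2023). Large sample properties of entropy balancing estimators of average causal effects. *Econometrics and Statistics.*

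Tan, Z. (2020). Regularized calibrated estimation of propensity scores with model misspecification and high-dimensional data. *Biometrika.*

Xu, W. and Tan, Z. (2022). High-dimensional model-assisted inference for treatment effects with multi-valued treatments. arXiv:2201.09192.

Zhao, Q. and Percival, D. (2017). Entropy balancing is doubly robust. *Journal of Causal Inference.*

Zhou, Z., Athey, S., and Wager, S. (2023). Offline multi-action policy learning: Generalization and optimization. *Operations Research.*

Zhu, K., Chu, J., Lipkovich, I., Ye, W., and Yang, S. (2025). Doubly robust fusion of many treatments for policy learning. *ICML.* arXiv:2505.08092.

## A. Proof

Sections A.1 and A.2 do not use $\sum_a\pi_a=1$.

### A.1. Three Lemmas

**Lemma A.1 (Continuity).** *Let $P$ be regular. Let $C\subset\mathcal X$ be a compact set containing its support, with $\ell_a(C)\subset I$ for all $a$. Then all laws on $C$ in some convex weak neighborhood of $P$ are regular. On this neighborhood, $\ell_a$ and $B_a$ are weakly continuous, and they are analytic in the weights of any finite mixture.*

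*Proof.* Write $\ell_a=\lambda^\top z$. The calibration equation is $\int\pi_a\rho(\lambda^\top z)z\,dP=q_a\int z\,dP$. Its derivative in $\lambda$ is the positive definite matrix $\int\pi_a\rho'(\lambda^\top z)zz^\top dP$. The equation and this derivative are jointly continuous in $(\lambda,P)$, and analytic in $\lambda$ and the mixture weights. Apply the implicit function theorem. ∎

**Lemma A.2 (Simultaneous nonlinearity).** *Let $N$ be a nonempty topological space and $z:N\to\mathbb R^d$ be continuous. Suppose no form $c^\top z$ with $c\ne0$ vanishes on a nonempty open set. Let $G_1,\dots,G_r$ be continuous, with $1\le r\le d+1$, and suppose none is a linear form in $z$. Then there are $x_0,\dots,x_d\in N$ such that*
$$\det\big[z(x_i)^\top,\ G_j(x_i)\big]_{i=0}^d\ne0\qquad\text{for all }j\le r,$$
*and any $d$ of the vectors $z(x_i)$ are independent.*

*Proof.* Choosing points successively shows that independent $d$-tuples form a dense open set. The last requirement can therefore always be met by perturbation. We induct on $r$, for all $d$ at once. For $r=1$, choose $d$ independent points and one point where $G_1$ differs from its linear interpolant.

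Let $r\ge2$. By induction, there is an open box $N_0\times\dots\times N_d$ on which the conclusion holds for $G_1,\dots,G_{r-1}$. We are done unless the determinant for $G_r$ vanishes throughout the box. In that case, subtract the linear form that interpolates $G_r$ on one tuple in the box. Moving one point at a time shows that $G_r=0$ on $N'=\bigcup_iN_i$.

Choose $y\in N$ with $G_r(y)\ne0$ and $z(y)\ne0$. Subtract linear forms so that $G_j(y)=0$ for $j<r$, and change coordinates so that $z(y)=e_d$. Let $\bar z$ consist of the first $d-1$ coordinates. On $N'$, none of $G_1,\dots,G_{r-1}$ is linear in $z$, so none is linear in $\bar z$.

Induction on $N'$ gives $x_1,\dots,x_d\in N'$ with $\det[\bar z(x_i)^\top,G_j(x_i)]\ne0$ for $j<r$. Perturb them within $N'$ so that the $z(x_i)$ are independent, and put $x_0=y$. For $j<r$, expansion along the row of $y$ gives a nonzero determinant. For $j=r$, the determinant is $\pm G_r(y)\det[z(x_i)^\top]_{i=1}^d\ne0$. ∎

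A *circuit* is a set of $p+2$ points of $\mathcal X$, any $p+1$ of which are affinely independent. Its affine dependence $\alpha$ satisfies $\sum_i\alpha_iz(x_i)=0$. It is unique up to scale and has no zero entry. Normalize $\sum_i|\alpha_i|=1$ and write $\alpha(G)=\sum_i\alpha_iG(x_i)$. Lemma A.2 with $d=p+1\ge2$ gives:

$(\ast)$ *For any three continuous non-affine functions on $\mathcal X$, there is one circuit on which $\alpha(G)\ne0$ for each of them.*

If the support of $P$ is a circuit, the calibration constraint forces $Q_a=P+\tau_a\alpha$. Hence $B_a=\tau_a\,\alpha(\mu_a)$. Define
$$\Phi_a(t)=\sum_i\alpha_i\,H\!\left(\frac{1+t_i}{\pi_a(x_i)}\right).$$
For $h_\gamma$, we have $H(qy)=q^\gamma H(y)+H(q)$. The condition that $H(w_a)$ be affine on the circuit is therefore
$$\Phi_a(\tau_a\alpha/P)=0, \tag{2}$$
where division is coordinatewise. The left side is strictly increasing in $\tau_a$.

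The law $P_i=|\alpha_i|$ is regular. Indeed, (2) then sets $(1+\tau_a)/(1-\tau_a)$ equal to a positive constant, so it has a root in $(-1,1)$. By Lemma A.1, an open set of laws on the circuit is regular.

Equation (2) also describes link calibration. Take $g$ decreasing, without loss of generality, and set $H(w)=g^{-1}(1/w)$ on $(1,\infty)$. Since $H(1+)=-\infty$ and $\alpha$ has entries of both signs, (2) always has a root.

**Lemma A.3 (Rigidity).** *In either setting, suppose $B_1=B_2$ on a nonempty open set of regular laws on a circuit, and $\alpha(\mu_1)\alpha(F_1)\ne0$. Then $k=\alpha(\mu_1)/\alpha(\mu_2)$ is well defined and $\tau_2=k\tau_1\ne0$ on that set. There is a constant $c$ such that, for each $i$ and all $t$ in some open interval,*
$$\frac{k}{\pi_2(x_i)}H'\!\left(\frac{1+kt}{\pi_2(x_i)}\right)=\frac{c}{\pi_1(x_i)}H'\!\left(\frac{1+t}{\pi_1(x_i)}\right). \tag{3}$$

*Proof.* Since $\Phi_1(0)=\alpha(F_1)\ne0$, we have $\tau_1\ne0$. Equality of the biases gives the claims about $k$.

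Fix $P^\circ$ in the open set and let $t^\circ=\tau_1\alpha/P^\circ$, which has no zero coordinate. Every nearby $t$ with $\Phi_1(t)=0$ arises in the same way from the nearby law $P_i\propto\alpha_i/t_i$. Thus $\Phi_2(kt)$ vanishes on the hypersurface $\{\Phi_1=0\}$ near $t^\circ$, and the gradients of the two functions are parallel there.

The ratio of their $i$th partial derivatives is a function $c_i(t_i)$ of one coordinate. On the hypersurface, $c_i(t_i)=c_j(t_j)$. There are at least three coordinates, and every partial derivative of $\Phi_1$ is nonzero. Any two coordinates can therefore be varied independently along the hypersurface. Hence all $c_i$ locally equal one constant, which is (3). ∎

### A.2. Proof of Theorem 3.1

**Step 1** (Sufficiency). If $\mu_a$ is affine, the constraint in (1) gives $B_a=0$. If $F_a$ is affine, so is $H(q_a/\pi_a)$. Then $w_a=q_a/\pi_a$ and $Q_a=P$. This covers (I).

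If $R$ is constant, then $P_1=P_2$ and $Q_1=Q_2$. If $\gamma=0$ and $R$ is affine, then $Q_1$ is an exponential tilt of $P_2$ with the required mean, so $Q_1=Q_2$ by uniqueness. Under (II), therefore,
$$B_1-B_2=\int(\mu_1-\mu_2)\,d(Q_1-P)=0.$$

**Step 2** (Necessity on one circuit). Suppose $B_1=B_2$ for all regular laws, and take a circuit with $\alpha(\mu_1)\alpha(F_1)\ne0$. Equation (3) reads
$$k\,e^{\gamma R(x_i)}\left(\frac{1+kt}{1+t}\right)^{\gamma-1}=c.$$
If $\gamma\ne1$, constancy in $t$ gives $k=1$, and then $\gamma R$ is constant on the circuit. If $\gamma=1$, the equation makes $R$ constant on the circuit. Then $P_1=P_2$, so $\tau_1=\tau_2$ and again $k=1$. If $\gamma=0$, subtracting the two equations (2) gives $\alpha(R)=0$.

In all cases, $\alpha(\mu_1-\mu_2)=\alpha(R)=0$. When $\gamma\ne0$, we also have $\alpha(R^2)=0$.

**Step 3** (Necessity on $\mathcal X$). Suppose (I) fails. After relabeling, $\mu_1$ and $F_1$ are both non-affine. By $(\ast)$, a continuous function annihilated by every circuit of Step 2 must be affine. Thus $\mu_1-\mu_2$ and $R$ are affine. If $\gamma\ne0$, then $R^2$ is also affine, so $R$ is constant. This is (II). ∎

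### A.3. Proof of Proposition 3.2

Let $D=B_1-B_2$. The necessity proof in Section A.2 uses only circuits, so $D\ne0$ at some law whose support is a circuit $S_0$.

**Step 1** (Reduction). Apply Lemma A.1 at $P_0$ with $C=\mathcal X$ to obtain an open convex neighborhood $\mathcal U$. It suffices to find one law in $\mathcal U$ with $D\ne0$. Laws with positive continuous densities are weakly dense, so one of them, $P'$, then lies in $\mathcal U$ and has $D\ne0$. Along the closed segment from $P_0$ to $P'$, the function $D$ is analytic and not identically zero. It therefore has finitely many zeros.

Every covariate law with finite support is regular. Indeed, the feasible weights form a compact polytope containing a strictly positive point. Since $H(0+)=-\infty$, the minimizer is strictly positive, and Lagrange multipliers give $\ell_a$.

Hence $D$ is analytic on the open simplex of laws with any given finite support containing $S_0$. Call that support *active* if $D$ is not identically zero there. In that case, $D\ne0$ on a dense subset of the simplex.

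Choose a law in $\mathcal U$ with finite support $S$. It remains to find an active superset of $S$, because $\mathcal U$ meets the corresponding simplex in a nonempty open set. For $\gamma=0$, we have $I=\mathbb R$, and Lemma A.1 shows that $S_0\cup S$ is active.

**Step 2** (A uniform margin for $\gamma<0$). The affine function $L_a=q_a^{-\gamma}(1+\gamma\ell_a)$ equals $s_a^\gamma\pi_a^{-\gamma}$ on the support. It is positive exactly where $\ell_a\in I$. Calibration gives $\int L_a(1-s_a)\,dP=0$, so
$$\tfrac12\int_{s_a\le1/2}L_a\,dP\le\int_{s_a>1}L_as_a\,dP\le1.$$
Thus $\int L_a\,dP\le2+2^{-\gamma}$.

Suppose $P$ gives mass at least $\sigma$ to each point of a set $T\supset S_0$. Then $L_a$ is bounded on $S_0$, which bounds its slope. Also $s_a\le1/\sigma$ on $T$, which bounds $L_a$ away from zero there. Consequently, all $L_a$ are positive within a distance $r>0$ of $T$, where $r$ depends only on $\sigma,S_0,\gamma$ and the propensities.

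**Step 3** (Enlarging the support). Fix $x_0\in S_0$, set $\sigma=1/\{2(|S_0|+|S|)\}$, and take an integer $J>\operatorname{diam}(\mathcal X)/r$. Define
$$T_j=S_0\cup\{x_0+(j/J)(y-x_0):y\in S\},\qquad S_j=T_0\cup\dots\cup T_j.$$
If $S_j$ is active, choose a law with that support, with $D\ne0$, and with mass above $\sigma$ at each point of $T_j$. Step 2 gives $\ell_a(S_{j+1})\subset I$. By Lemma A.1, adding sufficiently small masses at the new points keeps $D\ne0$. Induction shows that $S_J\supset S$ is active. ∎

### A.4. Proof of Theorem 3.4

Sufficiency is immediate. For necessity, suppose $\mu$ is not affine, $R$ is not constant, and $\theta_1=\theta_2$ for every regular law. We show that $h$ is a Cressie–Read discrepancy. Put $\Lambda=\log\rho$, so that $\Lambda(0)=0$ and $\Lambda'(0)=1$. If $\Lambda$ is linear, then $h$ is entropy. Otherwise, fix $j\ge2$ with $\Lambda^{(j)}(0)\ne0$.

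**Step 1** (Choosing a segment). We claim that $\mu$ is non-affine on some segment $[u,v]$ with $R(u)\ne R(v)$. Suppose not, and choose open balls $U,V\subset\mathcal X$ with $R(U)\cap R(V)=\emptyset$. Then $2\mu((u+v)/2)=\mu(u)+\mu(v)$ on $U\times V$. Mollifying on slightly smaller balls and differentiating gives $\nabla\mu(u)=\nabla\mu(v)$. Thus $\mu$ is affine on each ball.

Let $L$ be the affine function equal to $\mu$ on $U$. If $R(x)\notin R(U)$ and $u\in U$, then $\mu$ and $L$ are affine on $[u,x]$ and agree near $u$. Hence $\mu(x)=L(x)$. This covers $V$, and the same argument from $V$ covers all remaining points. So $\mu$ is affine, a contradiction.

By continuity, the segment can be taken in the interior of $\mathcal X$. Use a real coordinate on its line. There are then open intervals $U<O<V$ such that, for all $(u,x,v)\in U\times O\times V$, we have $R(u)\ne R(v)$ and $\mu$ is non-affine on $\{u,x,v\}$.

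**Step 2** (A functional equation). Complete $u,v$ to an affine basis in $\mathcal X$, and let $P^\circ$ have that basis as its support. It is regular, with $\ell_a$ interpolating $H(q_a/\pi_a)$. Since $x$ lies between $u$ and $v$, we have $\ell_a(x)\in I$. Lemma A.1 therefore applies to $(1-\epsilon)P^\circ+\epsilon\delta_x$ for small $\epsilon>0$.

For this law, $Q_1-Q_2$ is a multiple of the affine dependence among $u,x,v$. It integrates $\mu$ to zero, so it vanishes, and $s_1(x)=s_2(x)$. Let $\epsilon\to0$ and then $P^\circ\to\delta_u$. We obtain
$$R(x)-R(u)=\Lambda\{\lambda_2(x-u)\}-\Lambda\{\lambda_1(x-u)\},\qquad \lambda_a=\frac{H\{\pi_a(u)/\pi_a(v)\}}{v-u}. \tag{4}$$

**Step 3** (The slopes do not depend on $v$). Fix $u$. The right side of (4) is analytic in $x$ on a neighborhood of $[u,v]$. On $O$, it does not depend on $v$. Its Taylor coefficients at $u$ are therefore free of $v$, and so are $\lambda_2-\lambda_1$ and $\lambda_2^j-\lambda_1^j$.

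The difference $d=\lambda_2-\lambda_1$ is nonzero because $R(u)\ne R(v)$. The polynomial $(\lambda+d)^j-\lambda^j$ is then nonconstant, so $\lambda_1$ takes finitely many values as $v$ varies. By continuity, both slopes depend only on $u$. Hence
$$\log\pi_a(u)-\log\pi_a(v)=\Lambda\{\lambda_a(u)(v-u)\}\quad\text{on }U\times V. \tag{5}$$

**Step 4** (Identifying $h$). Fix $u_0\in U$ and an arm with $\lambda_0=\lambda_a(u_0)\ne0$. By (5), the function
$$W_u(v)=\lambda_a(u)\,\Lambda'\{\lambda_a(u)(v-u)\}$$
does not depend on $u$ when $v\in V$. For $u\ge u_0$ in $U$, analytic continuation gives $W_u=W:=W_{u_0}$ near $v=u$.

Evaluating the function and its derivative there gives $W(u)=\lambda_a(u)$ and $W'(u)=-\gamma W(u)^2$, where $\gamma=-\Lambda''(0)$. Thus $W(v)=\lambda_0/\{1+\gamma\lambda_0(v-u_0)\}$. Equivalently, $\Lambda'(t)=1/(1+\gamma t)$ on an interval with endpoint zero. Integrating and using analyticity gives $h=h_\gamma$. ∎

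### A.5. Proof of Theorem 3.6

In either stated case, Step 1 of Section A.2 gives $Q_a=Q_{a'}$ within each group. The coefficients therefore agree.

Conversely, suppose the groups are preserved. Theorem 3.4 gives $h=h_\gamma$. If $\gamma=0$, either condition of Theorem 3.1 makes each within-group log ratio affine, which is (ii).

Let $\gamma\ne0$. By Assumption 3.5, every arm has a partner in its group whose propensity is not proportional to its own. Theorem 3.1 then makes $L_a=\pi_a^{-\gamma}$ affine for every $a$. Differentiating $\sum_aL_a^{-1/\gamma}=1$ twice in any direction $e$ gives
$$\frac{1+\gamma}{\gamma^2}\sum_aL_a^{-1/\gamma-2}(\partial_eL_a)^2=0.$$
Unless $\gamma=-1$, all propensities are constant, contradicting Assumption 3.5. This proves (i).

For the case $\gamma=0$ of Remark 3.7, differentiate $\sum_ae^{-F_a}=1$ in the same way. ∎

### A.6. Proof of Proposition 3.8

Here $F_a=g^{-1}(\pi_a)$. If $F_1$ and $F_2$ are affine, then $Q_1=Q_2=P$.

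Conversely, suppose the calibrated means always agree but $F_1$ is not affine. Let $E$ be an open interval whose closure lies in the interior of $R(\mathcal X)$. The function $G(x)=\operatorname{dist}\{R(x),E^c\}$ is nonzero and vanishes on an open set, so it is not affine. Apply $(\ast)$ to $\mu_1,F_1,G$. The resulting circuit has a point $x_i$ with $R(x_i)\in E$.

Lemma A.3 applies with $k=1$. Put $\Gamma(y)=yH''(y)/H'(y)$. Logarithmic differentiation of (3), followed by analytic continuation, gives
$$\Gamma(e^{R(x_i)}y)=\Gamma(y)\qquad\text{for all }y>e^{\|R\|_\infty}.$$
As $E$ varies, the values $R(x_i)$ are dense in an interval. Hence $\Gamma$ is constant and $H'$ is a multiple of a power of $y$. This contradicts $H(1+)=-\infty$. The same argument applies to $F_2$.

Finally, suppose $\sum_ag(F_a)=1$ with every $F_a$ affine. Suppose the slope of $F_1$ is nonzero and parallel to no other nonzero slope. For each $a\ne1$, choose a direction orthogonal to the slope of $F_a$ but not to that of $F_1$. Differentiating once in each of these directions gives $g^{(K-1)}(F_1)=0$. Then $g$ is a polynomial, which is impossible because it is bounded and nonconstant. ∎

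### A.7. Proof of Proposition 3.10

(a) A pooled arm has propensity $\pi_1+\pi_2$. In case (i), this is affine. In case (ii), $\log\{(\pi_1+\pi_2)/\pi_3\}$ has the form $\log(e^{L_1}+e^{L_2})$, where $L_1,L_2$ are affine and $L_1-L_2$ is nonconstant. This function is not affine, so both conditions of Theorem 3.1 fail for the pooled arm and arm 3.

(b) Sufficiency follows from the exponential tilting argument in Section A.2. For necessity, taking $\xi=\int x\,dP$ gives $h=h_\gamma$ by Theorem 3.4.

Let $f$ be any positive continuous function. Calibrating $(P,\pi_a)$ to the mean of $P'\propto fP$ is the same problem as calibrating $(P',\pi_a/f)$ to its own mean. If $\gamma\ne0$, Theorem 3.1 would make $(f/\pi_1)^\gamma$ affine for every such $f$, which is impossible. Hence $\gamma=0$, and Theorem 3.1 makes $R$ affine. ∎

### A.8. Proof of Theorem 3.12

**Step 1** (Separation). Under (i), $\theta_a(\xi)=\mu_a(\xi)$. Two distinct affine functions agree only on a null set.

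Under (ii), every arm is calibrated to the same law $d\nu_\lambda\propto e^{\lambda^\top x}d\nu$, whose mean is $\xi$. For a compactly supported $\nu$ not carried by a hyperplane, the mean map is a diffeomorphism from $\mathbb R^p$ onto the interior of the convex support (Brown, 1986, Theorem 3.6).

If $\mu_a\ne\mu_{a'}$, then $\int e^{\lambda^\top x}(\mu_a-\mu_{a'})\,d\nu$ is the Laplace transform of a nonzero, compactly supported signed measure. It is analytic and not identically zero, so its zero set is null. The image of that set under the mean map is also null. A union over pairs of groups proves the separation claim.

**Step 2** (Estimation). Put $V=X-\xi$ and $J_a(\lambda)=\int e^{\lambda^\top V}dP_a$. We have $J_a(0)=1$, and $J_a(\lambda)\ge\kappa\int e^{\lambda^\top V}d\nu\to\infty$ as $|\lambda|\to\infty$. Its minimizer $\lambda_a$ is therefore bounded uniformly in $a$.

Consider the sample averages in arm $a$ of
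$$VV^\top,\qquad Ve^{\lambda_a^\top V},\qquad e^{\lambda_a^\top V},\qquad Ye^{\lambda_a^\top V}.$$
By Hoeffding's inequality, all their entries are within $\epsilon$ of their expectations with probability at least $1-Ce^{-cm\epsilon^2}$.

Work on this event, with $\epsilon$ below a sufficiently small constant. Since $P_a\ge\kappa\nu$, the Hessian of the empirical objective $\hat J_a$ has eigenvalues bounded away from zero on the unit ball around $\lambda_a$. Also $|\nabla\hat J_a(\lambda_a)|\le\sqrt p\,\epsilon$. The convex function $\hat J_a$ thus has a minimizer $\hat\lambda_a$ within $C\epsilon$ of $\lambda_a$. The entropy weights exist and are proportional to $e^{\hat\lambda_a^\top V_i}$.

The weighted mean of $Y$ is uniformly Lipschitz in $\lambda$, because its gradient is a weighted covariance of bounded variables. At $\lambda_a$, it is within $C\epsilon$ of $\theta_a(\xi)$. Taking $\epsilon$ to be a small constant multiple of $\delta$ gives $|\hat\theta_a-\theta_a(\xi)|\le\delta/2$.

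A union bound makes this hold for all $K$ arms with the stated probability. Estimates within a group then differ by at most $\delta$, and estimates in different groups differ by at least $2\delta$. Algorithm 1 therefore returns the oracle groups. ∎
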